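# Two-Way Key Distillation with Laser Light and Heterodyne Detection Reaches the Entanglement-Breaking Limit of the Thermal-Noise Bosonic Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy optical link can support secret key only if it preserves entanglement. For the thermal-noise lossy channel this condition is known to be sufficient when both terminals can store and process quantum states. We show that it remains sufficient when the transmitter is a laser, the receiver is a heterodyne detector, and all further processing is classical, with two-way public discussion. The channel is memoryless, rates are asymptotic, and the eavesdropper keeps the entire environment in a quantum memory. At every loss, the key rate is positive exactly when the input-referred excess noise is below two shot-noise units. At any fixed excess noise below that limit, the rate is at least a constant times the transmissivity, although our constant is extremely small. The proof turns the violation of a moment inequality for separable states into a classical key-distillation protocol. It also yields key from independent heterodyned copies of any finite-energy bosonic state whose covariance matrix fails the partial-transpose test.

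## I. Motivation and History

Lasers and coherent detectors are the standard equipment of optical communication, so it is natural to ask which of the field's ultimate limits they can reach. The usual model of a link has input mode $\hat a$ and output mode

$$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat z ,\tag{1}$$

where $0<\eta<1$ and the environment mode $\hat z$ is thermal with mean photon number $N$. For $N=0$, coherent states achieve the classical capacity [1]. Guha, Shapiro and Erkmen [2] found that they also achieve the privacy capacity against an eavesdropper who collects the lost light:

$$C_p=\max\{0,\;g(\eta\bar N)-g((1-\eta)\bar N)\}\ \text{ nats/use}.\tag{2}$$

Here $\bar N$ is the photon budget and $g(x)=(x+1)\ln(x+1)-x\ln x$. Their converse assumed an entropy conjecture; an unconditional proof is in [3].

Equation (2) vanishes for $\eta\le1/2$. Public discussion removes that barrier [4], [5]. For $N=0$ the secret-key capacity without an energy constraint is $-\ln(1-\eta)$, and coherent states with heterodyne detection attain about half of it at high loss [6].

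Thermal noise sets a second barrier. Define the input-referred excess noise

$$\xi=(1-\eta)N/\eta ,\tag{3}$$

which equals $2\xi$ in shot-noise units. When $\xi\ge1$ the channel is entanglement breaking, and no protocol produces key [7], [8]. When $\xi<1$, key can be produced by distilling entanglement [9]–[11]. That approach needs quantum memories and non-Gaussian quantum operations at both ends.

The known protocols that use only coherent states and coherent detection stop well short of $\xi=1$, with or without postselection [7], [12], [13]. The closest earlier result is due to Navascués *et al.* [14], who combined Gaussian operations with classical advantage distillation. They obtained key from every Gaussian state with nonpositive partial transpose, provided that the eavesdropper measures before reconciliation. Against an eavesdropper who can wait, they obtained key only from sufficiently entangled states. To our knowledge, whether laser light and coherent detection can close this gap has remained open.

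In this paper we show that they can. Section III proves that the heterodyne threshold is exactly $\xi=1$, and that below it the key rate scales linearly with $\eta$. Section IV establishes the criterion on which that proof rests. Section V applies the criterion to other channels and detectors.

## II. Wiretap Channel with Public Discussion

Alice sends coherent states, of mean photon number at most $\bar N$, through independent uses of a channel. Bob heterodynes each output. Eve receives the environment of an isometric extension of the channel. For (1), this is the second beam-splitter output together with the purification of $\hat z$.

Alice and Bob then process their classical records. They may use private randomness and an authenticated two-way public channel, which may carry real numbers. Eve reads the whole discussion and need never measure. A rate is achievable if the joint state of the two keys and Eve's holdings approaches, in trace distance, that of equal, uniform keys independent of Eve. We write $K_{\rm het}$ for the supremum of achievable rates, in nats per use.

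It is convenient to work with *sources*. A source consists of a unit vector $\Psi$ on systems $A,B,E$, and POVMs $M_A$ and $M_B$ on $A$ and $B$. In each independent sample, Alice gets the outcome $X$ of $M_A$, Bob gets the outcome $Y$ of $M_B$, and Eve gets $E$. A bounded complex function $f_A$ of Alice's outcome defines the operator $\hat F_A=\int f_A\,dM_A$, and likewise for Bob. By Naimark's theorem, $\hat F_A$ is a compression of multiplication by $f_A$, so

$$\|\hat F_A\|\le\sup|f_A|,\qquad \|\hat F_A\Psi\|^2\le \mathbb E|f_A(X)|^2 .\tag{4}$$

We use two standard facts.

*Hashing* [15], [16]. Suppose Alice and Bob hold independent, identically distributed pairs of bits that differ with probability at most $e\le1/2$. Suppose also that Eve, from her quantum system for a given pair, can guess Alice's bit with probability at most $P$. Then the key rate per pair is at least

$$-\ln P-h(e),\tag{5}$$

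where $h$ is the binary entropy.

*Fidelity* [17]. For positive trace-class operators let $\mathrm{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. This function is symmetric, nondecreasing in each argument, multiplicative on tensor products, and additive on direct sums. Moreover,

$$\mathrm{Fid}(\rho,\sigma)=\inf_{\{\Pi_j\}}\sum_j\sqrt{\mathrm{Tr}(\Pi_j\rho)\,\mathrm{Tr}(\Pi_j\sigma)},\tag{6}$$

where the infimum is over finite POVMs. If $\tau_\pm$ are Eve's unnormalized states for the two values of a bit, with total trace one, then her guessing probability obeys

$$P\le\tfrac12\Big(1+\sqrt{1-4\,\mathrm{Fid}(\tau_+,\tau_-)^2}\Big).\tag{7}$$

## III. Thermal-Noise Bosonic Wiretap Channel

Let Alice draw her amplitude $\alpha$ from the zero-mean isotropic Gaussian distribution of variance $\bar N$. For the analysis, we may imagine that she prepares a two-mode squeezed vacuum on modes $\hat r$ and $\hat a$, and heterodynes $\hat r$. The outcome $X$ leaves $\hat a$ in the coherent state with $\alpha=\sqrt{\bar N/(\bar N+1)}\,X^*$. Each channel use is therefore one sample of a source. Its state $\Psi$ is Gaussian, with

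$$\langle\hat r^\dagger\hat r\rangle=\bar N,\qquad \langle\hat b^\dagger\hat b\rangle=\eta(\bar N+\xi),\qquad \langle\hat r\hat b\rangle=\sqrt{\eta\bar N(\bar N+1)} .\tag{8}$$

**Theorem 1 —** For the channel (1), with any $0<\eta<1$ and $\bar N>0$, we have $K_{\rm het}>0$ if and only if $\xi<1$. In that case, with $\delta=1-\xi$,

$$\eta\,\min\{\bar N,1\}\,(\delta/24)^{800/\delta}\;\le\;K_{\rm het}\;\le\;-\ln(1-\eta).\tag{9}$$

**Proof —** Suppose $\xi\ge1$. The channel can then be realized by heterodyning the input, adding complex Gaussian noise of variance $\xi-1$, and preparing a coherent state whose amplitude is $\sqrt\eta$ times the result. Hence no key is possible [8]. For every $\xi$, the channel is a pure-loss channel followed by added noise, so the upper bound in (9) follows from [6].

Now let $\xi<1$. It suffices to treat $\bar N=1$, because a smaller budget is met by transmitting in a fraction $\bar N$ of the uses. Put

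$$\nu=\eta(1+\xi),\qquad \mu=\delta/4,\qquad R^2=\mu(1+\nu)/\nu .$$

We convert each block of $O(1/\eta)$ pulses into one sample whose correlation does not vanish as $\eta\to0$, and then apply Theorem 2 of Sec. IV. The conversion combines the public rotations of multidimensional reconciliation [18] with the view of postselection as a quantum filter [19].

*Step 1: concentrating a block.* Let $n=\lceil8/\eta\rceil$, and let $\mathbf X,\mathbf Y\in\mathbb C^n$ be the data from $n$ uses. The variable $\|\mathbf Y\|^2/(1+\nu)$ has mean and variance $n$, and $R^2\le(1+1/\eta)/4\le n/2$. By Chebyshev's inequality, $\|\mathbf Y\|\ge R$ with probability at least $1-4/n\ge1/2$. Bob publicly discards the block if this fails.

Otherwise he draws a uniform phase $\theta$ and forms $\mathbf Y'=(Re^{i\theta},\mathbf Y'_\perp)$. Here $\mathbf Y'_\perp$ is uniform on the sphere of radius $\sqrt{\|\mathbf Y\|^2-R^2}$ in $\mathbb C^{n-1}$. He announces a unitary $U$, chosen uniformly among those with $U\mathbf Y=\mathbf Y'$, and keeps $\theta$. Alice keeps the first component of $U^*\mathbf X$, where $U^*$ is the entrywise conjugate. We again call this component $X$.

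Given $\mathbf Y'$, the direction of $\mathbf Y$ is uniform, so $U$ is Haar distributed and independent of $\mathbf Y'$. The state $\Psi^{\otimes n}$ is invariant when $U$ acts on both beam-splitter outputs while $U^*$ acts on the $\hat r$ modes and on the purifications of the $\hat z$ modes. Eve can apply her part of this rotation reversibly. Afterward, given $U$ and $\mathbf Y'$, Alice's rotated data and Eve's systems are in the product of the single-use conditional states for outcomes $Y'_1,\dots,Y'_n$. Since $\mathbf Y'_\perp$ is independent of $\theta$, the last $n-1$ factors and $U$ are independent of the first factor and can be dropped.

The parties thus obtain samples of a *ring source*: $\theta$ is uniform, and $(X,E)$ is conditioned on the heterodyne outcome $Re^{i\theta}$. They obtain at least $1/(2n)\ge\eta/18$ such samples per channel use.

*Step 2: moments of the ring source.* In the number basis of $\hat b$, write

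$$|Re^{i\theta}\rangle=\sqrt W\,|\theta),\qquad |\theta)=\sum_j e^{ij\theta}|j\rangle,\qquad W=\sum_j\frac{e^{-R^2}R^{2j}}{j!}\,|j\rangle\langle j| .$$

The ring source therefore has state $\Psi'\propto\sqrt W\,\Psi$, and Bob's POVM is the canonical phase measurement $|\theta)(\theta|\,d\theta/2\pi$.

In $\Psi$, mode $\hat b$ is thermal with mean $\nu$. In $\Psi'$ its photon-number distribution is thus proportional to $[\nu/(1+\nu)]^jR^{2j}/j!$, which is Poisson with mean $\mu$. Taking $f_B=e^{i\theta}$ gives $\hat F_B=\sum_j|j\rangle\langle j+1|$, so

$$\|\hat F_B\Psi'\|^2=1-e^{-\mu}\le\mu .\tag{10}$$

By (8), given a heterodyne outcome $y$, the variable $X$ is Gaussian with mean $\sqrt{2\eta}\,y^*/(1+\nu)$ and variance $1+\nu'$, where $\nu'=(1-\eta\delta)/(1+\nu)$. In the ring source we therefore have

$$\mathbb E[Xe^{i\theta}]=\sqrt T,\qquad \langle\hat r^\dagger\hat r\rangle=\mathbb E|X|^2-1=\nu'+T,\qquad T=\frac{2\mu}{(1+\xi)(1+\nu)} .$$

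Note that $\delta/12\le T\le1/2$ and $\mathbb E|X|^2\le5/2$. Also,

$$\frac{\mu(\nu'+T)}{T}\le\frac{1+\xi}{2}+\mu=1-\frac\delta4 .\tag{11}$$

*Step 3: applying the criterion.* Let $L=140\,\delta^{-3/2}$. Take $f_A(x)=x/L$ for $|x|\le L$, and $f_A(x)=0$ otherwise. Then $\hat F_A=\hat rD/L$, where $D=\int_{|x|\le L}|x\rangle\langle x|\,d^2x/\pi$ is diagonal in the number basis and satisfies $0\le D\le1$. Hence

$$\hat F_A^\dagger\hat F_A\le\hat r^\dagger\hat r/L^2 .\tag{12}$$

By (10)–(12), the norms $\|\hat F_A\Psi'\|$ and $\|\hat F_B\Psi'\|$ are at most

$$u_A=\frac1L\sqrt{\frac{T(1-\delta/4)}{\mu}}\qquad\text{and}\qquad u_B=\sqrt\mu ,$$

respectively. Both numbers lie in $(0,1]$, and $u_Au_B\ge\delta^2/560$. The correlation $w=|\mathbb E f_Af_B|$ satisfies

$$Lw\ge\sqrt T-\mathbb E|X|^2/L\ge\sqrt T\,(1-\delta/16).$$

It follows that

$$\ln\frac{w}{u_Au_B}\ge\ln\Big(1-\frac\delta{16}\Big)-\frac12\ln\Big(1-\frac\delta4\Big)\ge\frac\delta{16}.$$

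Theorem 2 now applies with $k=\lceil96/\delta\rceil\le97/\delta$, and gives

$$K_{\rm het}\ge\frac{\eta}{18}\cdot\frac{\delta}{97}\Big(\frac{\delta^2}{560}\Big)^{388/\delta}\ge\eta\Big(\frac{\delta}{24}\Big)^{800/\delta}.\qquad\blacksquare$$

For fixed $\xi<1$ and $\bar N>0$, Theorem 1 gives $K_{\rm het}=\Theta(\eta)$ as $\eta\to0$. By comparison, the reverse coherent information $-\ln(1-\eta)-g(N)$, the standard benchmark for this channel [6], is negative at sufficiently high loss for every fixed $\xi>0$.

## IV. A Moment Criterion for Secret Key

### A. The Hillery–Zubairy Inequality

Every separable state satisfies

$$|\langle\hat F_A\hat F_B\rangle|^2\le\langle\hat F_A^\dagger\hat F_A\rangle\,\langle\hat F_B^\dagger\hat F_B\rangle\tag{13}$$

for all local operators $\hat F_A$ and $\hat F_B$. Hillery and Zubairy [20] used this inequality, with annihilation operators, to detect entanglement. By (8), the pair $\hat r,\hat b$ violates it exactly when $\xi<1$.

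Two properties make (13) useful for secrecy. First, the moments on its right side limit how well Eve can correlate with the Hermitian parts of $\hat F_A$ and $\hat F_B$. Second, both sides are multiplicative under tensor powers. An arbitrarily small violation thus becomes an arbitrarily large one when each party multiplies together the complex values from several samples.

### B. The Key Criterion

**Theorem 2 —** Consider a source, and functions $f_A$ and $f_B$ of modulus at most one. Suppose that $u_A,u_B\in(0,1]$ satisfy

$$\|\hat F_A\Psi\|\le u_A,\qquad\|\hat F_B\Psi\|\le u_B,\qquad w:=|\mathbb E f_A(X)f_B(Y)|>u_Au_B .$$

Then, for every integer $k\ge6/\ln[w/(u_Au_B)]$, classical processing with two-way public discussion achieves a key rate of at least $(u_Au_B)^{4k}/k$ nats per sample.

The last two steps of the proof use Maurer's advantage distillation [21], analyzed through fidelity as in [22], [23]. What is new is the construction of the bits that enter it. Related uses of added noise, parities and diluted signals appear in [24]–[26].

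**Proof —** Multiply $f_A$ by a phase so that $\mathbb E f_Af_B=w$. Let $p=(u_Au_B)^k$, so that $w^k\ge e^6p$.

*Step 1: weakly correlated bits.* From each group of $k$ samples, Alice and Bob privately draw signs $a,b\in\{\pm1\}$ with conditional means

$$\frac{u_B^k}{2}\,\mathrm{Re}\prod_{i=1}^kf_A(X_i)\qquad\text{and}\qquad\frac{u_A^k}{2}\,\mathrm{Re}\prod_{i=1}^kf_B(Y_i),$$

respectively. Write $\Phi=\Psi^{\otimes k}$, take expectations in $\Phi$, and define

$$S_A=\tfrac12u_B^k\,\hat F_A^{\otimes k},\qquad S_B=\tfrac12u_A^k\,\hat F_B^{\otimes k}.$$

Then $\|S_A\Phi\|\le p/2$ and $\|S_B\Phi\|\le p/2$. Let $\hat A=(S_A+S_A^\dagger)/2$ and $\hat B=(S_B+S_B^\dagger)/2$. By (4), each has norm at most $1/2$. Eve's unnormalized state for the signs $(a,b)$ is

$$\omega_{ab}=\tfrac14\,\mathrm{Tr}_{AB}\big[(1+a\hat A)(1+b\hat B)\,|\Phi\rangle\langle\Phi|\big].$$

The correlation $c=\mathbb E[ab]=\langle\hat A\hat B\rangle$ is at most $1/4$. Since $\langle S_AS_B\rangle=pw^k/4$ and $|\langle S_A^\dagger S_B\rangle|\le p^2/4$, we also have

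$$c=\tfrac12\mathrm{Re}\langle S_AS_B\rangle+\tfrac12\mathrm{Re}\langle S_A^\dagger S_B\rangle\ge\frac{p(w^k-p)}{8}\ge50p^2 .\tag{14}$$

*Step 2: Eve's fidelity.* For a finite POVM $\{\Pi_j\}$ on Eve's system, put

$$\pi_j=\langle\Pi_j\rangle,\qquad x_j=\langle\Pi_j(1+\hat A\hat B)\rangle,\qquad d_j=\langle\Pi_j(\hat A+\hat B)\rangle ,$$

and ignore outcomes with $\pi_j=0$. Then

$$\mathrm{Tr}(\Pi_j\omega_{++})=\frac{x_j+d_j}{4},\qquad \mathrm{Tr}(\Pi_j\omega_{--})=\frac{x_j-d_j}{4},$$

so $|d_j|\le x_j$.

The operator $\Pi_j$ commutes with all of Alice's and Bob's operators. Hence $x_j\ge3\pi_j/4$, and

$$d_j=\mathrm{Re}\langle\Phi|\Pi_j|\chi\rangle,\qquad\text{where }\chi=(S_A+S_B)\Phi,\quad\|\chi\|\le p .$$

The Cauchy–Schwarz inequality gives $d_j^2\le\pi_j\langle\chi|\Pi_j|\chi\rangle$, so $\sum_jd_j^2/x_j\le4p^2/3$. Now use $\sqrt{x_j^2-d_j^2}\ge x_j-d_j^2/x_j$ and $\sum_jx_j=1+c$ in (6). The result is

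$$\varphi:=\mathrm{Fid}(\omega_{++},\omega_{--})\ge\frac14\Big(1+c-\frac{4p^2}{3}\Big)\ge\frac{1+c}{4}\Big(1-\frac{4p^2}{3}\Big).\tag{15}$$

*Step 3: advantage distillation.* Choose a power of two, $m$, with $2\le cm<4$. Call a block of $m$ sign pairs *accepted* if $a_1a_j=b_1b_j$ for every $j$. The common pattern $\sigma_j=a_1a_j$ is public, and the parties keep $a_1$ and $b_1$.

A block is accepted exactly when all its pairs agree or all disagree. This has probability

$$P_{\rm acc}=\Big(\frac{1+c}{2}\Big)^m(1+\epsilon),\qquad\epsilon=\Big(\frac{1-c}{1+c}\Big)^m\le e^{-2cm}\le e^{-4}.$$

Given acceptance, $a_1\ne b_1$ with probability at most $\epsilon$.

Let $\tau_\pm$ be Eve's unnormalized states for $a_1=\pm1$, conditioned on acceptance and including her record of $\sigma$. Keeping only the terms with $a_1=b_1$ gives

$$\tau_\pm\ge\frac1{P_{\rm acc}}\bigoplus_\sigma\bigotimes_{j=1}^m\omega_{\pm\sigma_j,\pm\sigma_j}.$$

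There are $2^{m-1}$ patterns. By (14) and (15),

$$2\,\mathrm{Fid}(\tau_+,\tau_-)\ge\frac{(2\varphi)^m}{P_{\rm acc}}\ge\frac{1-4mp^2/3}{1+\epsilon}\ge\frac{1-16/150}{1+e^{-4}}>0.87 .$$

By (7), Eve guesses $a_1$ with probability at most $3/4$. By (5), accepted blocks then yield key at a rate of at least $\ln(4/3)-h(e^{-4})>1/6$ nats each.

*Step 4: the supply of accepted blocks.* The parties build accepted blocks in $\log_2m$ rounds, starting from blocks of length one. In each round they pair up the surviving blocks, and each party announces the product of its two leading signs. They merge the two blocks if the announcements agree, and discard both otherwise.

If each block is of the all-disagree type with probability $q$, the merge succeeds with probability $q^2+(1-q)^2\ge1/2$. Each round therefore reduces the number of blocks by an asymptotic factor of at most four. In the end there are at least $m^{-2}$ blocks of length $m$ per initial sign pair.

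Given the list of successes and failures, the final blocks are independent of one another and of the discarded samples. Each is conditioned only on passing its own tests, which is the acceptance event of Step 3. Its announcements are equivalent to $\sigma$. The key rate per sample is thus at least

$$\frac1{6km^2}\ge\frac{c^2}{96k}\ge\frac{p^4}{k}.\qquad\blacksquare$$

## V. Other Channels and Detectors

Theorem 2 does not assume a Gaussian state, and its hypothesis does not involve the variance of the detector output. The threshold result therefore extends beyond (1).

Call a measurement on finitely many modes *unbiased* if, for each quadrature $\hat x_j$, there is a real function $x_j$ of the outcome with two properties. It has a finite second moment in every finite-energy state, and $\int x_j\,dM=\hat x_j$ on finite-energy vectors.

Heterodyne detection is unbiased. So is homodyne detection in which one of each mode's two quadratures is chosen by a private fair coin: take twice the reading for the measured quadrature, and zero for the other. Both remain unbiased under any nonzero detector efficiency and any independent electronic noise of finite variance, provided Eve has no access to these imperfections.

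**Theorem 3 —** Let $\rho_{AB}$ be a finite-energy state of finitely many modes, Gaussian or not, whose purification is held by Eve. Let $V$ be its covariance matrix, with the convention $[\hat x_j,\hat x_l]=i\Omega_{jl}$. Suppose that

$$V+\tfrac i2\big(\Omega_A\oplus(-\Omega_B)\big)\ \text{ is not positive semidefinite}.\tag{16}$$

Then any unbiased measurements on $A$ and $B$, applied to independent copies and followed by classical processing with two-way public discussion, achieve a positive key rate.

**Proof —** Subtract the means of the quadratures. Choose a complex vector $(\zeta_A,\zeta_B)$ on which the quadratic form in (16) is negative, and set

$$\hat F_A=\zeta_A\cdot\hat{\mathbf x}_A,\qquad\hat F_B=\zeta_B^*\cdot\hat{\mathbf x}_B .$$

Because $\langle\hat x_j\hat x_l\rangle=V_{jl}+i\Omega_{jl}/2$, the value of that form is

$$\langle\hat F_A^\dagger\hat F_A\rangle+\langle\hat F_B^\dagger\hat F_B\rangle+2\,\mathrm{Re}\langle\hat F_A\hat F_B\rangle<0 .$$

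Hence $|\langle\hat F_A\hat F_B\rangle|>\|\hat F_A\Psi\|\,\|\hat F_B\Psi\|$.

Unbiasedness provides square-integrable functions $f_A$ and $f_B$ that represent these operators. Set each to zero wherever its modulus exceeds $L$. The second inequality in (4) extends to square-integrable functions, so both norms converge as $L\to\infty$. So does $\mathbb E f_Af_B$. The strict inequality therefore survives for some finite $L$. Divide the truncated functions by $L$ and apply Theorem 2. $\blacksquare$

**Corollary 1 —** Let Alice send Gaussian-modulated coherent states with any $\bar N>0$ over a memoryless channel with one input mode. Let Bob use any unbiased measurement, and allow two-way public discussion.

(a) If the channel is Gaussian with finitely many output modes, a positive key rate is achievable if and only if the channel is not entanglement breaking.

(b) Let the channel be arbitrary, with one output mode of finite mean energy. Define $\eta$ and $\xi$ from its heterodyne statistics by

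$$|\mathbb E[\alpha^*Y]|^2=\eta\bar N^2,\qquad\mathbb E|Y|^2=1+\eta(\bar N+\xi).$$

If $\eta>0$ and $\xi<1$, a positive key rate is achievable.

**Proof —** For (a), necessity follows from [8]. The two-mode squeezed vacuum has full Schmidt rank, so a channel that is not entanglement breaking leaves it entangled [27]. An entangled Gaussian state with one mode on Alice's side satisfies (16) [28], [29], so Theorem 3 applies.

For (b), the moments (8) hold up to the phase of $\langle\hat r\hat b\rangle$. Thus $\hat r$ and $\hat b$ violate (13), and the truncation argument of Theorem 3 applies. $\blacksquare$

With heterodyne detection, part (b) needs no model of the attack beyond its being the same on every pulse and independent between pulses. If both parties truncate radially at $L$, then (12) lets them take $u_A=\sqrt{\bar N}/L$ and $u_B=\sqrt{\mathbb E|Y|^2-1}/L$. All three quantities in Theorem 2 are then determined by the statistics of their own data.

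The criterion also has a consequence for qubits. For the six-state protocol, Chau's two-way processing of the sifted data tolerates an error rate of about $27.6\%$ [30], and there is numerical evidence that this is optimal for sifted data [31]. Keeping the bases private reaches the entanglement-breaking value.

**Corollary 2 —** Consider the six-state signals and measurements over a memoryless depolarizing channel with bit error rate $Q<1/3$, where Eve holds the environment. Two-way classical processing of the unsifted data achieves a positive key rate.

**Proof —** The source state is $(1-2Q)|\phi\rangle\langle\phi|+QI/2$, with $|\phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Each party keeps the outcome $|0\rangle$, discards $|1\rangle$, and keeps each of the four outcomes $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$ with probability $s$. They announce only whether the sample was kept.

The samples kept by both form a source whose state is filtered on each side by $\sqrt W$, where $W\propto\mathrm{diag}(1,t)$ and $t=2s/(1+2s)$. Its POVM elements are the retained, weighted ones, conjugated by $W^{-1/2}$.

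On each side take $f=0$ on $|0\rangle$ and $f=e^{i\theta}$ on the other kept outcomes. Then $\hat F_A=\hat F_B=\sqrt t\,|0\rangle\langle1|$, and

$$\frac{|\langle\hat F_A\hat F_B\rangle|}{\|\hat F_A\Psi\|\,\|\hat F_B\Psi\|}=\frac{1-2Q}{Q+t(1-Q)} .$$

This exceeds one for small $s$, so Theorem 2 applies. $\blacksquare$

## VI. Conclusion

For memoryless Gaussian channels with one input mode, laser light and coherent detection, assisted by two-way public discussion, produce secret key wherever any quantum protocol can. Nonclassical light and quantum memories may raise the key rate, but they cannot raise the tolerable noise. On the thermal-noise channel at fixed excess noise, they also cannot improve the linear scaling with transmissivity.

Our results determine a threshold and a scaling law. They do not determine the value of $K_{\rm het}$, and the constant in (9) is far too small for practical use. The main open question is whether the rate can be made polynomial in $1-\xi$. A finite-length analysis against attacks that are correlated across pulses also remains to be done.
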